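# Compositional Game Theory, Iteratively: What Towers of Bimodules over Lenses Can Define

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atkey et al. build open games by extending the arrow of lenses with a bimodule of equilibrium predicates. The result is again an arrow, so the step can be repeated. We determine exactly what $n$ steps can express. We consider finite deterministic games whose decisions are partially ordered, each observing all earlier ones, and solution concepts that are read off from the game's standard string diagram at a single pure strategy profile. With predicates valued in arbitrary commutative monoids, $n$ steps define precisely the solution concepts that depend only on payoffs within coalitions of at most $n$ decisions. With arbitrary ungraded bimodules, the size of a coalition is replaced by a ranking number derived from the order. In this setting, subgame perfection for $N$ consecutive moves needs exactly $N$ steps of the first kind, but only $\lceil\log_2(N+1)\rceil$ of the second. Strong Nash equilibrium for $N$ simultaneous moves needs exactly $N$ steps of either kind.

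## 1 Introduction

Compositional Game Theory [7] computes the Nash equilibria of a game from those of its parts. Atkey, Gavranović, Ghani, Kupke, Ledent and Nordvall Forsberg [1] showed that the category of open games can itself be assembled from parts. Their central operator takes an arrow $A$ and a bimodule $B$ over it, and returns an arrow $A\times B$. Taking $A$ to be lenses and $B$ to be predicates on contexts gives equilibria. Each construction in [1] uses this operator once, but its output is a legitimate input. After a second application, a player's context contains information about the *other* players' reasons, and so a player can ask how they would regard a deviation. This raises three questions: (i) which solution concepts become available after $n$ applications; (ii) does this hierarchy collapse; and (iii) are general bimodules any stronger than predicates on contexts?

We answer all three for finite games in which the decisions form a poset and each decision observes those below it. Every decision has the usual interface, the wiring and the payoff function are plain lenses, and the verdict on a pure strategy profile is a function of the value of the diagram at that profile. Relative to a profile, each payoff entry has a *coalition*, consisting of its recipient and the players who must deviate to reach it. Then:

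- Iterating the equilibrium operator $n$ times, with arbitrary commutative monoids of truth values, reveals exactly the entries whose coalition has at most $n$ members (Theorem 9).
- Iterating the bimodule operator $n$ times reveals exactly the entries whose coalition can be *ranked* with $n$ colours (Theorem 8). This allows $n$ simultaneous players, but $2^n-1$ consecutive ones.

The closest earlier work extends open games by other means. Sequential composition yields Nash rather than subgame perfect equilibria [7]. Ghani, Kupke, Lambert and Nordvall Forsberg [8] approach subgame perfection with a conditioning operator, which changes the interface of a game. Capucci, Ghani, Ledent and Nordvall Forsberg [4] treat players who own several decisions by attaching preferences after the arena has been composed. Hedges [9] axiomatises open games over a category with a notion of context. We know of no earlier study of the iterated operator, and of no lower bounds covering all bimodules.

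There is an older analogue in semigroup theory. Without the tensor product, the two operators are the two-sided semidirect product and the block product of Rhodes and Tilson [13]. Their iterates correspond to nested quantifiers, and the number $2^n-1$ is familiar from first-order logic on linear orders [15]. For monoids, every iterated two-sided semidirect product divides the corresponding iterated block product. Our results show that for lenses the two kinds of tower are exponentially far apart.

## 2 Arrows, Bimodules and Towers

We identify a commutative arrow with the symmetric monoidal category it induces [1, Prop. 7]. Composition is written in diagrammatic order, as $f;g$. We treat tensor products as strict, and omit symmetries and tensoring with identities when the types determine them. A *state* is a morphism out of $I$, and a *costate* is a morphism into $I$.

The objects of $\mathsf{Lens}$ are pairs $X=(X^+,X^-)$ of nonempty sets, taken from $V_{\omega+\omega}$ so that all our coends exist. A lens $X\to Y$ has a forward part $X^+\to Y^+$ and a backward part $X^+\times Y^-\to X^-$. The tensor is the componentwise product.

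**Definition 1 (Module).** A *module* over a commutative arrow $A$ is a commutative $A$-bimodule with a compatible commutative monoid structure [1, Defs. 17–19]. It consists of commutative monoids $(B(X,Y),+,0)$, commuting actions $a\cdot b$ and $b\cdot a$, and a compatible strength $\mathrm{id}_Z\otimes b$. These operations preserve $+$ and $0$, and satisfy $(a\otimes\mathrm{id})\cdot(\mathrm{id}\otimes b)=(\mathrm{id}\otimes b)\cdot(a\otimes\mathrm{id})$.

**Theorem 2** ([1, Thm. 20]). *If $B$ is a module over $A$, then $A\times B$ is a commutative arrow, with componentwise strength and with composition*
$$(a,b);(a',b')=(a;a',\ b\cdot a'+a\cdot b').\tag{1}$$

The *truncation* $(a,b)\mapsto a$ and the *inclusion* $a\mapsto(a,0)$ are strict symmetric monoidal functors. We use the inclusion silently.

**Definition 3 (Equilibrium module).** The *contexts* for morphisms $X\to Y$ are the elements $[h,k]$ of
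$$\mathrm{Ctx}_A(X,Y)=\int^{\Theta}A(I,\Theta\otimes X)\times A(\Theta\otimes Y,I).$$
For a commutative monoid $M$, put $\mathrm{Eq}_M(A)(X,Y)=M^{\mathrm{Ctx}_A(X,Y)}$. The actions are $(a\cdot\varphi)[h,k]=\varphi[h;a,\,k]$ and $(\varphi\cdot a)[h,k]=\varphi[h,\,a;k]$. The strength absorbs the extra wire into the residual $\Theta$.

This is a module by [1, Thm. 23 and Lemma 32]. We use four standard facts about contexts.

- A morphism $g:X\to Y$ can be *plugged into* $[h,k]$, giving the scalar $h;g;k$.
- By the Yoneda lemma, the contexts for a state are the costates, and vice versa.
- A context for a lens $X\to Y$ determines an observation in $X^+$ and a continuation $Y^+\to Y^-$.
- Write $\mathrm{top}(a,\varphi)=\varphi[\mathrm{id},\mathrm{id}]$ for a scalar of $A\times\mathrm{Eq}_M(A)$. If $(h,\varphi)$ is a state and $k$ is a costate of $A$, then $\mathrm{top}((h,\varphi);k)=\varphi(k)$.

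**Definition 4 (Tower).** A *tower of height $n$* is a sequence $A_0=\mathsf{Lens}$, $A_j=A_{j-1}\times B_j$ for $1\le j\le n$, where $B_j$ is a module over $A_{j-1}$. It is an *equilibrium tower* if each $B_j$ has the form $\mathrm{Eq}_{M_j}(A_{j-1})$.

A morphism of $A_n$ is thus an arbitrary tuple $(a,b^1,\dots,b^n)$, and we say that it *lies over* the lens $a$. By (1), composition with a lens acts on each component separately. The open games of [1] are families of morphisms in the equilibrium tower of height one with $M_1=(\mathrm{Bool},\wedge)$.

## 3 Games with a Causal Order

### 3.1 Games and their diagrams

Fix a finite nonempty poset $P$ of *decisions*, and for each $v\in P$ a finite set $Y_v$ of at least two actions. Write $Y_D=\prod_{v\in D}Y_v$ and $X_v=\prod_{w<v}Y_w$. An antichain gives a normal form game, and a chain gives a game of perfect information.

**Definition 5 (Coalition of an entry).** A *payoff function* is a map $u:Y_P\to\mathbb R^P$. A *profile* $s$ consists of strategies $s_v:X_v\to Y_v$. For a play $y\in Y_P$, put
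$$\mathrm{Dev}_s(y)=\{w\in P: y_w\neq s_w(y|_{<w})\}.$$
The *coalition* of the entry $u_v(y)$ at $s$ is $\mathrm{Dev}_s(y)\cup\{v\}$.

We regard a strategy as a lens $(X_v,1)\to(Y_v,\mathbb R)$, and $u$ as a costate on $(Y_P,\mathbb R^P)$.

Now take morphisms $f_v:(X_v,1)\to(Y_v,\mathbb R)$ in any symmetric monoidal category extending $\mathsf{Lens}$. For a down-set $D$, put $W_D=(Y_D,\mathbb R^D)$. If $v$ is minimal outside $D$, the *move* of $v$ is
$$W_D\xrightarrow{\ \mathrm{copy}\ }W_D\otimes(X_v,1)\xrightarrow{\ \mathrm{id}\otimes f_v\ }W_{D\cup\{v\}}.$$
If $v$ and $w$ are both minimal outside $D$, their moves commute: either composite copies both observations and then applies $f_v\otimes f_w$. Any two linear extensions are related by such swaps. So for down-sets $D\subseteq E$, composing moves gives a well-defined morphism $f[D,E]:W_D\to W_E$. The diagram of the game is the scalar
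$$G(f,u)=f[\emptyset,P];u.$$

### 3.2 Definable solution concepts

**Definition 6 (Definability).** A *solution concept* is a set $\mathrm{Sol}$ of pairs $(u,s)$. An *implementation* in a tower of height $n$ assigns to each $v$ and each strategy $\sigma:X_v\to Y_v$ a morphism $d_v(\sigma)$ of $A_n$ lying over $\sigma$. Write $d(s)$ for the family $(d_v(s_v))_v$. The tower *defines* $\mathrm{Sol}$ if there are an implementation and a set $\mathrm{Acc}\subseteq A_n(I,I)$ such that
$$(u,s)\in\mathrm{Sol}\iff G(d(s),u)\in\mathrm{Acc}.$$

In the language of [1], each $d_v$ is a morphism of $\mathsf{Fam}(A_n)$, and the diagram evaluates to a family of scalars indexed by profiles. Nash equilibrium is defined at height one, by the usual argmax predicate with $\mathrm{Acc}=\{\mathrm{true}\}$. We allow the tower, the implementation and $\mathrm{Acc}$ to depend on $P$ and on the action sets.

**Definition 7 (Ranking).** A *ranking* of a finite poset $Q$ is a function $c:Q\to\mathbb N$ with the following property. Whenever $w\ne w'$ and $c(w)=c(w')>0$, some $v$ strictly between $w$ and $w'$ has $c(v)>c(w)$. In particular, $w$ and $w'$ must be comparable. The *support* of $c$ is $\{v:c(v)>0\}$. For $S\subseteq P$, let $\mathrm{rk}(S)$ be the least $n$ such that $S$ lies in the support of a ranking of $P$ with values at most $n$.

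Apart from the uncoloured value $0$, these are the unique-maximum colourings [5] of the convex subsets of $P$. They are analogous to ordered colourings of graphs [11].

**Theorem 8.** *Let $n\ge1$. A solution concept is defined by some tower of height $n$ if and only if, for every $s$, membership of $(u,s)$ depends only on the entries of $u$ whose coalition $S$ at $s$ has $\mathrm{rk}(S)\le n$.*

**Theorem 9.** *Let $n\ge1$. A solution concept is defined by some equilibrium tower of height $n$ if and only if, for every $s$, membership of $(u,s)$ depends only on the entries of $u$ whose coalition $S$ at $s$ has $|S|\le n$.*

The theorems first differ on a chain $w<v<w'$, which has the ranking $1,2,1$. Formula (1) never multiplies two module elements, so $A_1$ cannot combine a deviation of $w$ with one of $w'$. However, a context for $v$ keeps its upstream and downstream halves apart, and a second module can combine them. Theorem 9 says that if the first module consists of equilibrium predicates, the coend identifies enough contexts to erase this information.

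## 4 Towers of Bimodules

### 4.1 Tags

Fix a tower of height $n$, an implementation $d$ and a profile $s$. Write $d_v(s_v)=(s_v,b_v^1,\dots,b_v^n)$. We make each component announce its level, much as nested automatic differentiation tags its perturbations [14].

Let $T=\{0,\dots,n\}$. Let $\mathrm{in}_j:(Y_v,\mathbb R)\to(Y_v\times T,\mathbb R)$ be the lens with forward part $y\mapsto(y,j)$ which passes payoffs back unchanged. Put
$$e_v=(s_v;\mathrm{in}_0,\ b_v^1\cdot\mathrm{in}_1,\ \dots,\ b_v^n\cdot\mathrm{in}_n).$$
Define $e[D,E]$ as before, using the objects $\widetilde W_D=(Y_D\times T^D,\mathbb R^D)$ of *tagged histories*, and copying only the actions. Forgetting the tag turns $e_v$ into $d_v(s_v)$. Hence
$$G(d(s),u)=e[\emptyset,P];\tilde u,\tag{2}$$
where $\tilde u$ forgets the tags and applies $u$.

**Definition 10 (Avoidance).** Let $\mathbf 2=(\{0,1\},1)$. For $N\subseteq Z^+$, the *test* $\tau_N:Z\to\mathbf 2\otimes Z$ is the lens that adjoins the truth value of membership in $N$, and passes backward values unchanged. A morphism $g$ into $Z$ *avoids* $N$ if $g;\tau_N=g;\tau_\emptyset$.

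A lens whose forward image misses $N$ avoids $N$. If $g$ avoids $N$, then so does $g';g$.

**Lemma 11.**

*(a) Suppose $g$ avoids $N$, and two lenses $\ell,\ell'$ out of $Z$ have the same forward and backward parts at every point outside $N$. Then $g;\ell=g;\ell'$.*

*(b) The sets avoided by $g$ are closed under subsets and finite unions.*

*(c) Let $f$ be any family with the same types as $e$. If $g:X\to\widetilde W_D$ avoids $N$, then $g;f[D,E]$ avoids the set of tagged histories whose restriction to $D$ lies in $N$.*

*Proof.* For (a), let $m$ be the lens out of $\mathbf 2\otimes Z$ that behaves as $\ell$ on bit $1$ and as $\ell'$ on bit $0$. Then $\tau_N;m=\ell$ and $\tau_\emptyset;m=\ell'$. Part (b) is (a) applied to tests. For (c), a test on $\widetilde W_D$ commutes with copying, and it commutes with $\mathrm{id}\otimes f_v$ by the interchange law. ∎

Both lower bounds will follow from the next lemma.

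**Lemma 12.** *Let $\mathcal C\subseteq T^P$, and suppose that $e[\emptyset,P]$ avoids $\{(y,c):c\notin\mathcal C\}$. If $u$ and $u'$ agree on every entry whose coalition lies in the support of some $c\in\mathcal C$, then $G(d(s),u)=G(d(s),u')$.*

*Proof.* First, the move of $v$ avoids the tagged histories in which $v$ has tag $0$ and deviates from $s_v$. Indeed, its underlying lens follows $s_v$, and each other component ends with some $\mathrm{in}_j$ with $j>0$. By Lemma 11, $e[\emptyset,P]$ therefore avoids
$$N=\{(y,c):c\notin\mathcal C\ \text{ or }\ \mathrm{Dev}_s(y)\not\subseteq\operatorname{supp}c\}.$$

Second, let $o_v$ be the lens on $(Y_v\times T,\mathbb R)$ which is the identity forwards, and which replaces the payoff by $0$ when the tag is $0$. Then $e_v;o_v=e_v$, since $s_v$ discards its payoff and $\mathrm{in}_j;o_v=\mathrm{in}_j$ for $j>0$. Each $o_v$ commutes with later moves, so $e[\emptyset,P];o=e[\emptyset,P]$ for $o=\bigotimes_v o_v$.

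The lenses $o;\tilde u$ and $o;\tilde u'$ agree outside $N$ by hypothesis. Now apply Lemma 11(a) and (2). ∎

### 4.2 Only rankings survive

Write ${\downarrow}v=\{w:w\le v\}$ and ${\uparrow}v=\{w:w\ge v\}$.

**Lemma 13.** *Let $j\le n$, let $D\subseteq E$ be down-sets, and put $Q=E\setminus D$. Suppose $c:Q\to T$ is not a ranking of $Q$ with values at most $j$. Then the truncation of $e[D,E]$ to $A_j$ avoids the set $N_c$ of tagged histories whose tags on $Q$ are given by $c$.*

*Proof.* We use induction on $j$. If $j=0$, then $c$ is not identically zero, whereas the underlying lens gives every element of $Q$ the tag $0$.

Let $j>0$ and work in $A_j$. The induction hypothesis deals with the components below $j$. For $v\in Q$, let $f^v$ be the family obtained from $e$ by replacing the $j$-th component of every $e_w$ with $w\ne v$ by $0$. Let $\beta_v$ be the $j$-th component of $f^v[D,E]$. By (1), the $j$-th component of $e[D,E]$ is $\sum_{v\in Q}\beta_v$. So it suffices to show that $\beta_v\cdot\tau_{N_c}=\beta_v\cdot\tau_\emptyset$ for each $v$.

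Suppose $c(v)\neq j$. Then $\beta_v=\beta'\cdot g$ for some $\beta'$, where $g$ consists of $\mathrm{in}_j$ on the output of $v$, followed by the remaining moves in $A_{j-1}$. By Lemma 11, $g$ avoids $N_c$.

Suppose $c(v)=j$. We claim that the restrictions of $c$ to $Q\setminus{\uparrow}v$ and $Q\setminus{\downarrow}v$ are not both rankings with values at most $j-1$. These two sets cover $Q\setminus\{v\}$, and any two elements of $Q\setminus\{v\}$ either lie together in one of them or have $v$ strictly between them. So otherwise $c$ would be a ranking with values at most $j$.

If the restriction to $Q\setminus{\uparrow}v$ fails, factor $f^v[D,E]$ at the down-set $E\setminus{\uparrow}v$. The first factor is the inclusion of a morphism of $A_{j-1}$ to which the induction hypothesis applies. If the restriction to $Q\setminus{\downarrow}v$ fails, factor at $D\cup{\downarrow}v$ and apply the induction hypothesis to the second factor. In both cases $f^v[D,E]$ avoids $N_c$, by Lemma 11. ∎

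### 4.3 Realising a ranking

Fix a profile $s$ and a ranking $c$ of $P$ with values at most $n$ and nonempty support $S$. Let $F$ be the symmetric monoidal category obtained from $\mathsf{Lens}$ by freely adjoining morphisms $\xi_v:(X_v,1)\to(Y_v,\mathbb R)$ for $v\in S$. Put $\xi_v=s_v$ for $v\notin S$.

Each morphism $f$ of $F$ has a *content* $|f|$, the multiset of generators occurring in it. Content is additive under composition and tensor. The morphisms with empty content are the lenses, and these embed in $F$ because $\xi_v\mapsto s_v$ is a retraction.

**Lemma 14.**

*(a) The scalar $G(\xi,u)$ determines every entry of $u$ whose coalition is contained in $S$.*

*(b) If $G(\xi,u)=h;k$, then $|h|$ is a down-set of $S$.*

*Proof.* Choose $t\in Y_S$ and $v\in S$, and let $M$ be the powerset of $X_v\times\mathbb R^{Y_v}$ under union. Define $\Phi:F\to\mathsf{Lens}\times\mathrm{Eq}_M(\mathsf{Lens})$ by sending each generator $\xi_w$ to the constant strategy $t_w$. Its predicate is $0$ if $w\ne v$. For $w=v$, its predicate returns the singleton containing the observation and continuation of the context.

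Let $y$ be the play in which $S$ plays $t$ and the other decisions follow $s$. Then
$$\mathrm{top}\,\Phi(G(\xi,u))=\{(y|_{<v},\kappa)\},\qquad\text{where }\kappa(t_v)=u_v(y).$$
Every play with $\mathrm{Dev}_s(y)\subseteq S$ arises in this way, which proves (a).

For (b), each generator occurs exactly once in $G(\xi,u)$. Suppose $w<v$, with $v\in|h|$ and $w\in|k|$. Write $h=h_1;(\mathrm{id}\otimes\xi_v);h_2$. The observation recorded by $\Phi$ is computed from $\Phi(h_1)$, so it does not depend on $t_w$. But this observation is $y|_{<v}$, which has $t_w$ as a coordinate, and $|Y_w|\ge2$. This is a contradiction. ∎

**Proposition 15.** *There are a tower of height $n$ and morphisms $d_v$ lying over $s_v$ such that $G(d,u)$ determines every entry of $u$ whose coalition is contained in $S$.*

*Proof.* Call a morphism $f$ of $F$ a *factor* if $h;(\mathrm{id}\otimes f);k=G(\xi,u)$ for some $h$, $k$ and $u$. If $f;g$ or $f\otimes g$ is a factor, then so are $f$ and $g$. Let the *degree* of $f$ be the largest colour of a generator in $|f|$, or $0$ if $f$ is a lens.

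By Lemma 14(b), the content of a factor is a difference of two down-sets of $S$, and so it is convex in $S$. Since $c$ is a ranking,
$$\text{a factor of degree } j>0 \text{ contains exactly one generator of colour } j.\tag{3}$$

Let $A_j(X,Y)$ consist of the subsets of $F(X,Y)$ made up of one lens and any collection of factors with degrees in $\{1,\dots,j\}$. Compose and tensor these sets elementwise, and then discard all non-factors of positive degree. The elementwise operations satisfy the symmetric monoidal axioms, and discarding is a congruence because the discarded morphisms form an ideal. So $A_j$ is a symmetric monoidal category, and $A_0=\mathsf{Lens}$.

Let $B_j(X,Y)$ consist of all sets of factors $X\to Y$ of degree exactly $j$, with union as addition. Define the actions of $A_{j-1}$ and the strength elementwise, again discarding non-factors. These operations preserve unions and the empty set, and the remaining module laws are inherited from $F$. By (3), a composite of two morphisms of degree $j$ is never a factor. Splitting a set by degree therefore identifies $A_j$ with $A_{j-1}\times B_j$, with composition given by (1).

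Finally put $d_v=\{s_v,\xi_v\}$. The only element of $G(d,u)$ with content $S$ is $G(\xi,u)$, and Lemma 14(a) applies. ∎

*Proof of Theorem 8.* By Lemmas 13 and 11(b), Lemma 12 applies with $\mathcal C$ the set of rankings with values at most $n$. This gives necessity.

For sufficiency, take the tower of Proposition 15 for each of the finitely many pairs $(s,c)$. In it, implement every strategy other than $s_v$ by the bare lens. Take one further tower whose first module is $\mathrm{Eq}_M(\mathsf{Lens})$, where $M$ consists of the sets of pairs $(v,\sigma)$ under union, and whose other modules are zero. In it, give $d_v(\sigma)$ the constant predicate $\{(v,\sigma)\}$.

Combine these towers by taking the product of their modules at each level, acting through the projections. In the combined tower, $G(d(s),u)$ determines $s$ and every entry whose coalition has rank at most $n$. So we may take $\mathrm{Acc}=\{G(d(s),u):(u,s)\in\mathrm{Sol}\}$. ∎

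## 5 Towers of Equilibrium Predicates

We now fix an equilibrium tower, and show that no positive tag can occur twice. The difficulty is that predicates are arbitrary functions on the coends $\mathrm{Ctx}_{A_j}$. To show that two contexts receive the same value, we must prove that they are equal in the coend. We do this by moving the downstream half of a context upstream.

### 5.1 Currying costates

Let $Y^*=(Y^+\to Y^-,\ Y^+)$, and let $\mathrm{ev}:Y^*\otimes Y\to I$ be the lens $(\kappa,y)\mapsto(y,\kappa(y))$. This is the negation that lenses have as a Dialectica category [6, 9]. It survives in a weak form throughout the tower.

**Lemma 16.** *The following hold in every $A_j$.*

*(a) Every costate $k:X\otimes Y\to I$ equals $(g\otimes\mathrm{id}_Y);\mathrm{ev}$ for some $g:X\to Y^*$.*

*(b) The map $A_j(I,X\otimes Y)\to\mathrm{Ctx}_{A_j}(X,Y^*)$ given by $h\mapsto[h,\mathrm{ev}]$, with residual $Y$, is injective.*

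*Proof.* Let $j=0$. Write $k=(k_1,k_2):X^+\times Y^+\to X^-\times Y^-$, and give $g$ the forward part $x\mapsto k_2(x,-)$ and the backward part $k_1$. For (b), if $h=(x,y)$, then $[h,\mathrm{ev}]$ has observation $x$ and constant continuation $y$.

Let $j>0$ and $k=(k_0,\psi)$. Choose $g_0$ currying $k_0$. Then $g=(g_0,\chi)$ curries $k$ exactly when
$$\chi[h,\mathrm{ev}]=\psi(h)\quad\text{for all states } h \text{ of } A_{j-1}.\tag{4}$$
Such a $\chi$ exists by (b) for $A_{j-1}$.

For (b), suppose $h=(h_0,\varphi)$ and $h'=(h_0',\varphi')$ give the same context. Truncating gives $h_0=h_0'$. Given a costate $r$ of $A_{j-1}$, plug a currying of $r$ into the common context. This gives $h;r=h';r$, and applying $\mathrm{top}$ gives $\varphi(r)=\varphi'(r)$. ∎

### 5.2 Senders and receivers

Fix $i$ with $1\le i\le n$. Let $z:\mathbf 2\to\mathbf 2$ be the idempotent lens that resets the bit to $0$. We describe morphisms that can set a bit only at level $i$, and morphisms that can read it only at level $i$. The definition is by orthogonality, in the spirit of [10].

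**Definition 17 (Senders and receivers).** For $j\ge i-1$, we define classes of *senders* $X\to\mathbf 2\otimes Y$ and *receivers* $\mathbf 2\otimes X\to Y$ in $A_j$. Throughout, $z$ acts on the distinguished wire $\mathbf 2$.

- In $A_{i-1}$, a morphism $f$ is a sender if $f;z=f$, and $g$ is a receiver if $z;g=g$.
- For $j\ge i$, a pair $(f,\varphi)$ is a sender if $f$ is a sender and $\varphi[h,k]=\varphi[h,\,z;k]$ whenever $k$ is a receiver.
- For $j\ge i$, a pair $(g,\psi)$ is a receiver if $g$ is a receiver and $\psi[h,k]=\psi[h;z,\,k]$ whenever $h$ is a sender.

**Proposition 18.** *The following hold in $A_j$ for $i-1\le j\le n$.*

*(a) Senders and receivers are closed under tensoring with identities, and under composition on either side with arbitrary morphisms acting on the other wires.*

*(b) If a sender $f$ and a receiver $g$ are composable, then $f;g=f;z;g$.*

*(c) Every receiver $k:\mathbf 2\otimes X\otimes Y\to I$ has a currying $\mathbf 2\otimes X\to Y^*$ which is a receiver.*

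*(d) If $h:I\to\mathbf 2\otimes\Theta\otimes X$ is a sender and $k:\mathbf 2\otimes\Theta\otimes Y\to I$ is a receiver, then $[h,k]=[h;z,\,k]=[h,\,z;k]$ in $\mathrm{Ctx}_{A_j}(X,Y)$.*

*(e) If $[h',\mathrm{ev}]=[h,k]$ in $\mathrm{Ctx}_{A_j}(\mathbf 2\otimes X,Y^*)$ and $h$ is a sender, then $h'$ is a sender.*

*Proof.* We prove all five statements by induction on $j$.

For $j=i-1$, parts (a), (b) and (d) are immediate. For (c), if $g$ curries $k$, then so does $z;g$. For (e), we have $[h';z,\mathrm{ev}]=[h;z,k]=[h,k]=[h',\mathrm{ev}]$, so $h';z=h'$ by Lemma 16(b).

Now let $j\ge i$. A subscript $j-1$ indicates a use of the induction hypothesis. In (a), (b) and (e) it settles the truncations, so we consider only the $j$-th components.

(a) Tensoring with an identity only enlarges the residual. Consider a composite $(p,\alpha);(f,\varphi);(q,\beta)$ whose outer factors do not touch the distinguished wire. Its predicate at $[h,k]$ is
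$$\alpha[h,\ f;q;k]+\varphi[h;p,\ q;k]+\beta[h;p;f,\ k].$$
Suppose that $(f,\varphi)$ and $k$ are a sender and a receiver, and replace $k$ by $z;k$. By (a)$_{j-1}$, $q;k$ is a receiver and $h;p;f$ is a sender. The three terms are unchanged by (b)$_{j-1}$, Definition 17 and (d)$_{j-1}$ respectively.

Suppose instead that $(f,\varphi)$ is a receiver and $h$ is a sender, and replace $h$ by $h;z$. Now $h;p$ is a sender and $f;q;k$ is a receiver. The three terms are unchanged by (d)$_{j-1}$, Definition 17 and (b)$_{j-1}$ respectively.

(b) The predicate of $(f,\varphi);(g,\psi)$ at $[h,k]$ is $\varphi[h,\,g;k]+\psi[h;f,\,k]$. By (a)$_{j-1}$, $g;k$ is a receiver and $h;f$ is a sender. So inserting $z$ changes neither term.

(c) Let $k=(k_0,\psi)$, and choose a receiver $g_0$ currying $k_0$ by (c)$_{j-1}$. Consider contexts $\gamma\in\mathrm{Ctx}_{A_{j-1}}(\mathbf 2\otimes X,Y^*)$. For $\gamma=[h,r]$, write $\gamma z=[h;z,\,r]$. Call $\gamma$ *marked* if it has a representative whose state is a sender. Choose $\chi_0$ satisfying (4), and put
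$$\chi(\gamma)=\begin{cases}\chi_0(\gamma z)&\text{if }\gamma\text{ is marked},\\ \chi_0(\gamma)&\text{otherwise.}\end{cases}$$
Since $z$ is idempotent, $\chi(\gamma z)=\chi_0(\gamma z)$ for every $\gamma$. Hence $\chi(\gamma)=\chi(\gamma z)$ for marked $\gamma$, and $(g_0,\chi)$ is a receiver.

It remains to check (4) for $\chi$ when $[h',\mathrm{ev}]$ is marked. In that case $h'$ is a sender by (e)$_{j-1}$. Since $k$ is a receiver, $\chi[h',\mathrm{ev}]=\psi(h';z)=\psi(h')$.

(d) By (c), write $k=(g\otimes\mathrm{id}_Y);\mathrm{ev}$, where $g:\mathbf 2\otimes\Theta\to Y^*$ is a receiver. Sliding along the residual, and using (a) and (b), gives
$$[h,k]=[h;g,\ \mathrm{ev}]=[h;z;g,\ \mathrm{ev}]=[h;z,\ k]=[h,\ z;k].$$

(e) Let $\varphi'$ be the $j$-th component of $h'$. By the Yoneda lemma and (a)$_{j-1}$, it suffices to prove $\varphi'(r)=\varphi'(z;r)$ for every receiver costate $r$ of $A_{j-1}$. By (c)$_{j-1}$, $r$ has a currying $g$ which is a receiver. Its inclusion $(g,0)$ is a receiver in $A_j$. Plugging $g$ and $z;g$ into the common context, and using (a) and (b), gives
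$$h';r=h;g;k=h;z;g;k=h';z;r$$
in $A_j$. Now apply $\mathrm{top}$. ∎

### 5.3 Counting tags

**Lemma 19.** *In an equilibrium tower, let $w\ne w'$ and $1\le i\le n$. Then $e[\emptyset,P]$ avoids $N=\{(y,c):c(w)=c(w')=i\}$.*

*Proof.* Choose a linear extension of $P$. We may assume that $w$ comes before $w'$.

Let $f$ be $e_w$ followed by the test for tag $i$. For $j\ne i$, the $j$-th component of $f$ ends with $\mathrm{in}_j$ followed by this test, so it is unchanged by postcomposition with $z$. Thus $f$ satisfies the conditions on a sender at all levels other than $i$. The condition at level $i$ is automatic, because receivers in $A_{i-1}$ satisfy $z;k=k$.

Let $g$ be $\mathrm{id}_{\mathbf 2}\otimes e_{w'}$ followed by the lens that keeps the bit if the tag is $i$, and resets it otherwise. For $j\ne i$, the $j$-th component of $g$ resets the bit, so it is unchanged by precomposition with $z$. Again the condition at level $i$ is automatic. So $g$ is a receiver.

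Tests commute with later moves. Hence $e[\emptyset,P];\tau_N$ is the composite of the moves, with $f$ in place of $e_w$, with $g$ in place of $e_{w'}$, and with the bit carried alongside. Cut this composite just after $w$, writing it as $H;K$. By Proposition 18(a), $H$ is a sender and $K$ is a receiver. By Proposition 18(b),
$$e[\emptyset,P];\tau_N=H;K=H;z;K=e[\emptyset,P];\tau_\emptyset.\qquad∎$$

*Proof of Theorem 9.* By Lemmas 19 and 11(b), Lemma 12 applies with $\mathcal C$ the set of functions $P\to T$ that are injective on their support. Such supports have at most $n$ elements. This gives necessity.

For sufficiency, take every $M_j$ to be $(\mathbb R^J,+)$. The finite set $J$ consists of the pairs $(v,\sigma)$, and of the triples $(s,y,v)$ with $|\mathrm{Dev}_s(y)\cup\{v\}|\le n$. We define the predicates one coordinate at a time, and all unspecified values are $0$.

In coordinate $(v,\sigma)$, the first predicate of $d_v(\sigma)$ is constantly $1$. These coordinates record the profile.

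For a triple $(s,y,v)$, list the coalition as $v=v_1,\dots,v_m$. In this coordinate, the first predicate of $v_1$ returns the continuation evaluated at $y_v$. For $2\le j\le m$, the $j$-th predicate of $v_j$ plugs the constant strategy $y_{v_j}$ into its context, and returns this coordinate of $\mathrm{top}$ of the resulting scalar of $A_{j-1}$.

Let $G_j$ be the diagram at $s$, truncated to $A_j$, in which $v_{j+1},\dots,v_m$ are replaced by the bare constant strategies given by $y$. In our coordinate, only $v_j$ contributes to $\mathrm{top}(G_j)$. For $j=1$ it contributes $u_v(y)$, and for $j>1$ it contributes the same coordinate of $\mathrm{top}(G_{j-1})$. Since $G_m$ is a truncation of $G(d(s),u)$, that scalar determines $u_v(y)$. Choose $\mathrm{Acc}$ as in the proof of Theorem 8. ∎

## 6 Heights of Solution Concepts

The *bimodule height* of a solution concept is the least $n\ge1$ for which some tower of height $n$ defines it. Its *equilibrium height* is defined likewise, using equilibrium towers.

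**Lemma 20.** *For every $S\subseteq P$ we have $\lceil\log_2(|S|+1)\rceil\le\mathrm{rk}(S)\le|S|$. Chains attain the lower bound, and antichains attain the upper bound.*

*Proof.* Distinct colours always give a ranking, and they are forced on an antichain. In any ranking, the elements of a positive colour form a chain whose consecutive members are separated by distinct elements of higher colour. Their number is thus at most one more than the number of elements of higher colour. So $n$ colours cover at most $2^n-1$ elements. On a chain, give the $t$-th element the colour $1+\nu_2(t)$, where $\nu_2$ is the 2-adic valuation. ∎

Every subset of $P$ is $\mathrm{Dev}_s(y)$ for some $y$, as we can choose the actions along a linear extension. In the next three examples, the lower bounds come from comparing $u=0$ with a function in which some entries of a single coalition have been raised to $1$.

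**Example 21 (Strong equilibria).** Let $1\le k\le|P|$. A profile is *$k$-strong* if no group of at most $k$ players has a joint deviation that strictly benefits all its members. The case $k=|P|$ is Aumann's strong Nash equilibrium [2]. Equivalently, there is no play $y$ with $1\le|\mathrm{Dev}_s(y)|\le k$ which every deviator strictly prefers to the play of $s$.

This condition involves only coalitions of size at most $k$. It depends on each nonempty such coalition, as we see by raising the deviators' payoffs at one play. So its equilibrium height is $k$, and its bimodule height is $\max_{|S|\le k}\mathrm{rk}(S)$. The latter is $k$ for simultaneous games and $\lceil\log_2(k+1)\rceil$ for games of perfect information. In particular, neither hierarchy collapses at any level.

**Example 22 (Subgame perfection).** Let $P$ be a chain of $N$ decisions. Every profile is subgame perfect for $u=0$. Raising the last player's payoff at a play with $\mathrm{Dev}_s(y)=P$ destroys this property of $s$. So subgame perfection has equilibrium height $N$ and bimodule height $\lceil\log_2(N+1)\rceil$. No fixed tower defines it for all $N$ while decisions keep their usual interface. The conditioning operator of [8] is outside this bound because it routes the history through the later game.

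**Example 23 (Players with several decisions).** Partition $P$ into blocks, each owned by an agent who maximises the sum of the block's payoffs. Nash equilibrium for these agents involves only coalitions contained in a block, and it depends on entries whose coalition is a whole block. Its equilibrium height is therefore $\max_C|C|$, and its bimodule height is $\max_C\mathrm{rk}(C)$, where $C$ ranges over the blocks. If one agent owns two decisions, no single module over lenses suffices. This makes precise one limitation that motivated open games with agency [4].

**Example 24 (An extra player can help).** Let $m$ players move simultaneously, followed by $m$ more who observe them all. No element of $P$ lies strictly between two others, so strong Nash equilibrium has bimodule height $2m$. Now insert one further player between the two rounds. Giving this player the top colour lets both rounds use the same $m$ colours. The new player cannot share a colour with anyone, so the bimodule height becomes exactly $m+1$. The equilibrium height rises from $2m$ to $2m+1$.

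## 7 Conclusions and future work

For games with a causal order, we have characterised the solution concepts defined at each height by the two operators of [1]. Towers of equilibrium predicates count deviators and are insensitive to the order of play. Towers of general bimodules can exploit that order, and rankings measure exactly how far.

Our lower bounds hold for all monoids of truth values, but the matching constructions use monoids larger than $\mathrm{Bool}$. We have not determined what Boolean towers define. Nor have we treated mixed strategies, for which the natural base is that of Bayesian open games [3], or observation relations that are not transitive. Graded bimodules also lie outside our theorems, since their actions see a neighbour's whole strategy set.

Finally, a ranking with $n$ colours identifies an unknown down-set of $P$ with at most $n$ membership queries: always ask about the undecided element of highest colour. So $\mathrm{rk}(P)$ is at least the binary logarithm of the number of down-sets. Linial and Saks [12] showed that a constant multiple of this many queries always suffices. We do not know whether $\mathrm{rk}(P)$ obeys such a bound. If it does, then the height needed to see a whole game is, up to a constant factor, the logarithm of the number of ways to divide its decisions into past and future.
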